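# A Short Convergence Proof for the Barzilai-Borwein Step Size in Well-Conditioned Stochastic Traffic Equilibrium Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Barzilai-Borwein (BB) step size is an inexpensive way to accelerate path-based algorithms for the stochastic user equilibrium (SUE) problem. Du, Tan and Chen (2021) analyzed its two versions separately, for a residual mapping with strong monotonicity modulus $\eta$ and Lipschitz constant $L$. Their assumptions require $L<2^{1/4}\eta$ and $L<2^{1/3}\eta$, respectively. We give one short proof of global linear convergence for both versions under the weaker condition $L<\sqrt2\,\eta$. The proof writes the reduction of the residual exactly in terms of ratios of BB step sizes, and observes that every such ratio is less than two. Like the original proof, it needs feasible iterates, which are guaranteed in the original setting $\eta\ge1$. A small logit example shows that feasibility can fail when $\eta<1$. Capping the step size at one then restores feasibility and convergence under the same condition on $L/\eta$.

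**Keywords:** transportation; stochastic user equilibrium; Barzilai-Borwein step size; strong monotonicity; linear convergence

## 1. Introduction

Traffic assignment predicts how travel demand spreads over a congested network (Sheffi, 1985). In the stochastic user equilibrium (SUE) model of Daganzo and Sheffi (1977), travelers perceive costs with error, and the equilibrium is a fixed point of the network loading mapping. Standard algorithms move the current flows towards the loaded flows, and their speed depends on the step size (Liu et al., 2009). Du et al. (2021) adopted the two step sizes of Barzilai and Borwein (1988), called BB1 and BB2, and reported substantial savings on real networks. Their main theoretical result (Propositions 5 and 6 of their paper) is that both schemes converge globally if the residual mapping is strongly monotone, Lipschitz continuous and sufficiently well conditioned.

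In the optimization literature, Raydan (1993) proved convergence of the BB method for strictly convex quadratics, and Azmi and Kunisch (2018) gave a Q-linear rate for well-conditioned ones. For general strongly convex functions the method can fail (Burdakov et al., 2019). He et al. (2012) obtained convergence of projection methods with BB step sizes by imposing conditions on the strong monotonicity modulus $\eta$ and the Lipschitz constant $L$.

The result of Du et al. (2021) is of this last type. They bound the reduction of the residual by a polynomial in the step size, $\eta$ and $L$. They then derive a separate step size interval for each scheme, and substitute opposite ends of the interval into different terms of the polynomial. This leads to two algebraic assumptions and two convergence proofs.

This paper replaces that calculation by a comparison of the step sizes with one another. The residual decreases whenever the current step size is less than twice the next BB1 step size. If $L<\sqrt2\,\eta$, any two BB step sizes computed from feasible iterates differ by a factor less than two, so the decrease is automatic. The argument has three advantages. First, it does not distinguish between the two schemes. Second, it needs no auxiliary parameters and no polynomial conditions. Third, it holds under a weaker assumption and gives a rate that is at least as good.

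The ingredients are elementary and have precedents. The end points of our step size interval appear in Du et al. (2021). For differentiable mappings, Meli et al. (2020, Lemmas 3.3 and 3.4 and the proof of Theorem 4.3) give the step size bounds and the residual identity in terms of Rayleigh quotients of an averaged Jacobian, and use them to study a line search. The factor two is the one in the classical step size restriction $\alpha<2\eta/L^2$ (Zarantonello, 1960), which also yields the constant $\sqrt2$ when applied to $\alpha=1/\eta$. Our contribution is to combine these ideas into a single derivative-free proof, and to settle the feasibility question on which the theorem depends. No result from these papers is used in the proofs.

Section 2 recalls the model, the schemes and the known theorem, and Section 3 contains the proof. Section 4 examines the hypotheses through two examples. Section 5 treats the capped step size, and Section 6 concludes.

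## 2. Review of the BB Step Size for the SUE Problem

### 2.1. The fixed-point formulation

Let $\Omega$ be the set of non-negative path flow vectors that meet the origin-destination (O-D) demands. For $\mathbf f\in\Omega$, let $\mathbf F(\mathbf f)$ be the flow vector obtained by splitting each demand according to the path choice probabilities at the costs induced by $\mathbf f$. The SUE problem is to find $\mathbf f\in\Omega$ with

$$\mathbf T(\mathbf f):=\mathbf f-\mathbf F(\mathbf f)=\mathbf 0. \tag{1}$$

From this model we use only that $\Omega$ is a non-empty closed convex subset of a Euclidean space and that $\mathbf F$ maps $\Omega$ into itself. The formulation therefore includes the multinomial logit (MNL) and cross-nested logit models.

Throughout, we suppose that there are constants $0<\eta\le L$ such that, for all $\mathbf f,\mathbf g\in\Omega$,

$$(\mathbf f-\mathbf g)^{\mathrm T}\big(\mathbf T(\mathbf f)-\mathbf T(\mathbf g)\big)\ge\eta\|\mathbf f-\mathbf g\|^2,\qquad \|\mathbf T(\mathbf f)-\mathbf T(\mathbf g)\|\le L\|\mathbf f-\mathbf g\|, \tag{2}$$

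where $\|\cdot\|$ is the Euclidean norm.

### 2.2. The two BB schemes

Choose any $\mathbf f^0\in\Omega$ and any first step size $\alpha_0\in(0,1]$. With the residual $\mathbf r^n=\mathbf T(\mathbf f^n)$, the iteration is

$$\mathbf f^{n+1}=\mathbf f^n-\alpha_n\mathbf r^n=(1-\alpha_n)\mathbf f^n+\alpha_n\mathbf F(\mathbf f^n). \tag{3}$$

Writing $\mathbf s=\mathbf f^{n+1}-\mathbf f^n$ and $\mathbf y=\mathbf r^{n+1}-\mathbf r^n$, define

$$a_{n+1}=\frac{\mathbf s^{\mathrm T}\mathbf y}{\|\mathbf y\|^2},\qquad b_{n+1}=\frac{\|\mathbf s\|^2}{\mathbf s^{\mathrm T}\mathbf y}. \tag{4}$$

In the naming of Du et al. (2021), the BB1 scheme takes $\alpha_{n+1}=a_{n+1}$ and the BB2 scheme takes $\alpha_{n+1}=b_{n+1}$. If a residual vanishes, the scheme stops, and we regard the sequence as constant from then on.

### 2.3. The existing convergence result

Du et al. (2021) state that, for $\xi\in(0,1)$,

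- BB1 converges globally if $L^2/\eta^2\le(\sqrt{\xi+8}-\xi)/2$;
- BB2 converges globally if $L/\eta\le\lambda$, where $\lambda>0$ solves $\lambda^2-2/\lambda+\xi=0$.

Since $\sqrt{\xi+8}<\xi+\sqrt8$ and $\lambda^3=2-\xi\lambda<2$, these assumptions imply $L<2^{1/4}\eta$ and $L<2^{1/3}\eta$, respectively.

Their analysis takes place with $\eta\ge1$ (their inequality (45)) and with all iterates in $\Omega$ (their Proposition 1). Both properties are deduced from the assertion that $-\mathbf F$ is monotone. Section 4.2 shows that this assertion fails for some networks, so we state the feasibility requirement explicitly.

## 3. Convergence Results

We first describe a single iteration.

**Proposition 1.** *Suppose that (2) holds, $\alpha_n>0$, $\mathbf r^n\ne\mathbf 0$ and $\mathbf f^n,\mathbf f^{n+1}\in\Omega$. Then*

$$\frac{\eta}{L^2}\le a_{n+1}\le b_{n+1}\le\frac1\eta \tag{5}$$

*and*

$$\frac{\|\mathbf r^{n+1}\|^2}{\|\mathbf r^n\|^2}=1-\frac{\alpha_n}{b_{n+1}}\left(2-\frac{\alpha_n}{a_{n+1}}\right). \tag{6}$$

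**Proof.** By (2), $\mathbf s^{\mathrm T}\mathbf y\ge\eta\|\mathbf s\|^2>0$ and $\|\mathbf y\|\le L\|\mathbf s\|$. These give the outer inequalities in (5), and the middle one is the Cauchy-Schwarz inequality. Since $\alpha_n\mathbf r^n=-\mathbf s$ and $\alpha_n\mathbf r^{n+1}=\alpha_n\mathbf y-\mathbf s$, the left side of (6) equals

$$\frac{\|\alpha_n\mathbf y-\mathbf s\|^2}{\|\mathbf s\|^2}=1-\alpha_n\frac{\mathbf s^{\mathrm T}\mathbf y}{\|\mathbf s\|^2}\left(2-\alpha_n\frac{\|\mathbf y\|^2}{\mathbf s^{\mathrm T}\mathbf y}\right).\qquad\blacksquare$$

Our assumption says that the ends of the interval in (5) differ by a factor less than two.

**Assumption 1.** *The ratio $\gamma=L^2/\eta^2$ satisfies $\gamma<2$.*

**Proposition 2.** *Let (2) and Assumption 1 hold, and run BB1 or BB2 from any $\mathbf f^0\in\Omega$ and $\alpha_0\in(0,1]$. Suppose that $\eta\ge1$ or, more generally, that the iterates stay in $\Omega$. Then Eq. (1) has a unique solution $\mathbf f^*\in\Omega$, and*

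$$\eta\|\mathbf f^n-\mathbf f^*\|\le\|\mathbf r^n\|\le\rho^{\,n-1}\|\mathbf r^1\|\quad(n\ge1),\qquad\text{where }\rho=\sqrt{2-2/\gamma}<1. \tag{7}$$

**Proof.** If $\eta\ge1$, the iterates stay in $\Omega$ by induction: a step size in $(0,1]$ makes (3) a convex combination, and (5) then puts the next step size in $(0,1]$.

Let $n\ge1$ and $\mathbf r^n\ne\mathbf 0$. The numbers $\alpha_n$, $a_{n+1}$ and $b_{n+1}$ all lie in the interval in (5), so the ratio of any two lies in $[1/\gamma,\gamma]$. Hence (6) gives

$$\frac{\|\mathbf r^{n+1}\|^2}{\|\mathbf r^n\|^2}\le1-\frac{2-\gamma}{\gamma}=\rho^2,$$

which proves the second inequality in (7).

By (2) and the Cauchy-Schwarz inequality,

$$\eta\|\mathbf f-\mathbf g\|\le\|\mathbf T(\mathbf f)-\mathbf T(\mathbf g)\|\qquad(\mathbf f,\mathbf g\in\Omega). \tag{8}$$

As $\mathbf r^n\to\mathbf 0$, it follows that $\{\mathbf f^n\}$ is a Cauchy sequence. Its limit $\mathbf f^*\in\Omega$ solves Eq. (1) by continuity. Uniqueness and the first inequality in (7) follow from (8) with $\mathbf g=\mathbf f^*$. $\blacksquare$

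**Remark 1:** Each assumption in Section 2.3 implies Assumption 1, so Proposition 2 contains both convergence results of Du et al. (2021). It also recovers their rates. With $\kappa=L/\eta\ge1$, their reduction factors for the squared residual are $1+\kappa^2-2/\kappa^2$ for BB1 and $1+\kappa^2-2/\kappa$ for BB2. The first is at least the second, and the second exceeds $\rho^2$ by $(\kappa-1)(\kappa+1-2/\kappa^2)\ge0$.

**Remark 2:** The proof does not use which formula in (4) produced $\alpha_n$. Proposition 2 therefore remains true if the algorithm switches between BB1 and BB2 in any order.

## 4. Two Examples

The examples in this section show the role of the hypotheses. They are not needed for the proof above.

### 4.1. The constant in Assumption 1

Let $\Omega$ be the closed unit disc in $\mathbb R^2$, and let $\mathbf F$ be the rotation through a right angle. For every pair of points, $\mathbf s^{\mathrm T}\mathbf y=\|\mathbf s\|^2$ and $\|\mathbf y\|^2=2\|\mathbf s\|^2$. Thus (2) holds with $\eta=1$ and $\gamma=2$, and every BB2 step size equals one. If $\mathbf f^0\ne\mathbf 0$, then $\mathbf f^1\ne\mathbf 0$ and $\mathbf f^{n+1}=\mathbf F(\mathbf f^n)$ for $n\ge1$, so the iterates cycle with period four.

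Consequently, Assumption 1 cannot be relaxed for BB2 within the class of mappings satisfying (2). This mapping is not a traffic model, and we make no claim of sharpness for BB1 or for logit loading.

### 4.2. Feasibility of the iterates

Consider the MNL model with dispersion parameter one and two O-D pairs, each with unit demand and two paths. Let $u$ and $v$ be the flows on the first paths of the two pairs. These paths share one congestible link, and all other links have constant costs. For $0<\varepsilon<1$ and $M>0$, the path costs are as in Table 1.

**TABLE 1** Path costs of the example network

| O-D pair | First path | Second path |
|---|---|---|
| 1 | $1+\varepsilon(u+v)$ | $1+\varepsilon$ |
| 2 | $1+M+\varepsilon(u+v)$ | $1$ |

Passing from $(u,v)$ to the path flow vector $(u,1-u,v,1-v)$ doubles all inner products of differences. We may therefore evaluate (2) and (4) in the coordinates $(u,v)\in[0,1]^2$. With $\sigma(z)=1/(1+e^{-z})$,

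$$\mathbf F(u,v)=\Big(\sigma\big(\varepsilon(1-u-v)\big),\ \sigma\big(-M-\varepsilon(u+v)\big)\Big).$$

Since $0<\sigma'\le1/4$, each of the four entries of the Jacobian of $\mathbf F$ has absolute value at most $\varepsilon/4$. Hence $\mathbf F$ is Lipschitz continuous with constant $\varepsilon/2$, and (2) holds for every $M$ with $\eta=1-\varepsilon/2$ and $L=1+\varepsilon/2$. Fix $\varepsilon$ so small that Assumption 1 and both assumptions in Section 2.3 hold.

Take $\mathbf f^0=(0,1)$ and $\alpha_0=1/2$, and put $d=\sigma(\varepsilon/4)-1/2\in(0,1/16)$. In the limit $M\to\infty$,

$$\mathbf F(\mathbf f^0)=(\tfrac12,0),\qquad \mathbf f^1=(\tfrac14,\tfrac12),\qquad \mathbf F(\mathbf f^1)=(\tfrac12+d,0).$$

Thus $\mathbf s=(\tfrac14,-\tfrac12)$ and $\mathbf y=(\tfrac14-d,-\tfrac12)$, so that

$$\mathbf s^{\mathrm T}\big(\mathbf F(\mathbf f^1)-\mathbf F(\mathbf f^0)\big)=\tfrac d4>0,\qquad \mathbf s^{\mathrm T}\mathbf y-\|\mathbf y\|^2=d\left(\tfrac14-d\right)>0.$$

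The first inequality shows that $-\mathbf F$ is not monotone. The second gives $b_1\ge a_1>1$. Under either scheme, the $v$-component of $\mathbf f^2$ is then $(1-\alpha_1)/2<0$. All these quantities are continuous in $e^{-M}$ at zero, so the strict inequalities persist for all sufficiently large finite $M$.

Inequalities (41) and (45) of Du et al. (2021) therefore do not hold on every network. The Jacobian of the choice probabilities is negative semidefinite with respect to path *costs*, but this property can be lost with respect to path *flows*. For the uncapped schemes with an arbitrary feasible start, feasibility is not automatic, however close $L/\eta$ is to one.

## 5. Extension to Capped Step Sizes

Negative flows are avoided by clipping the step size to $[0,1]$, as in the computations of Bagchi and Boyles (2026). Du et al. (2021) also suggest bounding the step size in dynamic models. The cap changes nothing when $\eta\ge1$, and our proof covers it for every $\eta>0$.

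**Proposition 3.** *Let (2) and Assumption 1 hold. Start from any $\mathbf f^0\in\Omega$ and $\alpha_0\in(0,1]$, and take $\alpha_n=\min\{1,a_n\}$ or $\alpha_n=\min\{1,b_n\}$ for $n\ge1$. Then the iterates stay in $\Omega$, and the conclusions of Proposition 2 hold with*

$$\rho=\sqrt{1-(2-\gamma)\min\{\eta,1/\gamma\}}<1.$$

**Proof.** By induction, every step size lies in $(0,1]$ and every iterate lies in $\Omega$. For $n\ge1$, (5) gives $\min\{1,\eta/L^2\}\le\alpha_n\le1/\eta$. Hence $\alpha_n/a_{n+1}\le\gamma$ and $\alpha_n/b_{n+1}\ge\min\{\eta,1/\gamma\}$, and (6) yields $\|\mathbf r^{n+1}\|\le\rho\|\mathbf r^n\|$. The remaining conclusions follow from (8) as in Proposition 2. $\blacksquare$

## 6. Concluding Remarks

For a strongly monotone and Lipschitz continuous residual mapping with $L<\sqrt2\,\eta$, the convergence of both BB schemes follows from one chain of inequalities and one identity. The result applies to the original schemes whenever their iterates are feasible, in particular when $\eta\ge1$. It applies to the capped schemes with no further condition.

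The restriction on $L/\eta$ remains strong, and we do not claim that it holds on the networks tested by Du et al. (2021). By Section 4.1, a wider guarantee for BB2 must use properties of network loading beyond (2). The spectral properties of the logit mapping established by Bagchi and Boyles (2026) are a natural starting point.
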